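# Conditional Coarsening Counts the Labels Twice: Stationary Laws and Exact Sampling for Generalized Bayes Quantification and Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raising a mixture likelihood to a fractional power destroys its conjugate Gibbs sampler. Conditional coarsening restores conjugacy by imputing the latent classes as usual and down-weighting them afterwards. It is the algorithm proposed for coarsened mixture posteriors and for generalized Bayes quantification learning (GBQL), but the distribution it samples has not been identified. We identify that distribution in three regimes and show that the error persists in large samples. In quantification with abundant unlabeled data, the stationary law has the same limit as the posterior in which every labeled case and every prior count is used $2T/(T+1)$ times, where $T$ is the coarsening factor. Increasing $T$ therefore increases the error, and the coverage of 95% intervals can fall to 83.4%. In regular mixture models, we give the sampler's limiting covariance in terms of the missing information. In an overfitted two-component Gaussian mixture in dimension $d$, the threshold on the Dirichlet parameter for emptying the redundant component drops from $d/2$ to $d/4$. Between these values the sampler keeps a component that its target removes. Finally, we construct a conjugate Gibbs sampler whose stationary law is exactly the GBQL posterior, with no rounding or coarsening.

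## 1 Introduction

Quantification is the estimation of class prevalences $p$ from the predictions of an imperfect classifier. If $M$ is the matrix of misclassification rates, the mean prediction in the population is
$$q=M^\top p .$$
A large unlabeled sample determines $q$, and a small labeled sample informs $M$. In applications such as verbal autopsy, most of the uncertainty about $p$ comes from the few labeled cases.

For categorical predictions, the multinomial model of Datta et al. (2021) has a conjugate Gibbs sampler. Fiksel et al. (2022) extended it to compositional predictions and uncertain labels through a Kullback–Leibler loss. Their GBQL posterior contains sums raised to fractional powers, so the usual latent variables no longer give conjugate updates. The same obstacle arises for the coarsened posteriors of Miller and Dunson (2019), which raise a mixture likelihood to a power $\zeta<1$ to make clustering robust to misspecification.

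Miller and Dunson proposed *conditional coarsening* as an approximation, and Fiksel et al. adopted it with $\zeta=1/T$. Its support is heuristic and empirical. Fiksel et al. point out that its stationary law has not been shown to equal its target, and all their theorems concern the target. It has thus remained open whether the output is even asymptotically the posterior being studied.

We show that it is not, and determine what it is. An ordinary Gibbs sweep behaves like an EM step with two sources of noise, one from the latent classes and one from the parameter draw. Where nearly all the information is missing, the two have equal variance. Conditional coarsening multiplies the first variance by $\zeta$ and keeps the rest. In those directions it samples the target raised to the power
$$\kappa=\frac{2}{1+\zeta}.$$

Our first result makes this exact for quantification. The labeled sample is fixed, so no normal approximation is involved. Our second result treats regular models with any fraction of missing information. The third concerns the number of clusters, a principal application of coarsening. There the sampler halves the threshold found by Rousseau and Mengersen (2011), which changes the conclusion of the analysis. Our last contribution is an exact conjugate sampler for GBQL.

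Several earlier ideas are related.

- Incompatible conditional draws can change the stationary law of a Gibbs sampler (van Dyk and Jiao, 2015).
- A narrow symmetric kernel weighted by a density has a stationary law close to the square of that density (Coifman and Lafon, 2006; Zanella, 2020). That calculation uses reversibility, which is not available here.
- The autoregressive limit behind Theorem 2 follows analyses of Gibbs sampling and stochastic EM (Sahu and Roberts, 1999; Nielsen, 2000).
- Theorems 1 and 3 use generator and perturbed test function methods (Ethier and Kurtz, 1986). The main work is to control the chain near the boundary, where the diffusion approximation fails.

Section 2 defines the samplers, Section 3 states the limit theorems, and Section 4 gives the exact sampler. All proofs are in the Supplement.

## 2 Method

### 2.1 Conditional coarsening

Consider $n_*$ observations. Let $f_r(i\mid\theta)$ be the joint density of observation $r$ and latent class $i$, and let $\Pi$ be the prior. The coarsened posterior is proportional to
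$$\Pi(\theta)\prod_r\Big\{\sum_i f_r(i\mid\theta)\Big\}^{\zeta}.\tag{1}$$
Its effective sample size is $m=\zeta n_*$. Conditional coarsening alternates two steps.

1. (Label step) Draw the $z_r$ independently, with $P(z_r=i)\propto f_r(i\mid\theta)$.
2. (Parameter step) Draw $\theta$ from the density proportional to $\Pi(\theta)\prod_r f_r(z_r\mid\theta)^\zeta$.

In every model below the labels form an irreducible finite Markov chain. Hence $\theta$ has a unique stationary law, which we denote by $\nu_{cc}$.

### 2.2 The GBQL sampler

There are $C\ge2$ classes. Each case has a prediction $a_r$ in the probability simplex. Each of the $n$ cases in the labeled set $\mathcal L$ also has a belief vector $b_r$, which is a vertex of the simplex when the label is certain. The unlabeled set $\mathcal U$ enters through $c_j=\sum_{r\in\mathcal U}a_{rj}$. With independent Dirichlet priors on $p$ and the rows of $M$, the GBQL posterior is
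$$\nu(p,M)\propto\prod_j (M^\top p)_j^{c_j}\;\prod_{r\in\mathcal L}\prod_j (M^\top b_r)_j^{a_{rj}}\;\prod_i p_i^{v_i-1}\prod_{i,j}M_{ij}^{V_{ij}-1}.\tag{2}$$

Fiksel et al. round each $a_{rj}$ up to a multiple of $1/T$, create $Ta_{rj}$ categorical pseudo-observations, and apply conditional coarsening with $\zeta=1/T$. Until Section 4, $a_{rj}$ denotes the rounded value. Thus (2) is exactly the intended target, and none of the discrepancies below is due to rounding.

A subscript $+$ denotes summation over an index, and $N=c_+$. One sweep draws
$$
\begin{aligned}
(TU_{ij})_i&\sim \mathrm{Multinomial}\big(Tc_j,\ (p_iM_{ij}/(M^\top p)_j)_i\big),\\
(TL_{rij})_i&\sim \mathrm{Multinomial}\big(Ta_{rj},\ (b_{ri}M_{ij}/(M^\top b_r)_j)_i\big),\qquad r\in\mathcal L,\\
M_{i*}&\sim \mathrm{Dirichlet}\big((V_{ij}+L_{+ij}+U_{ij})_j\big),\qquad p\sim\mathrm{Dirichlet}\big((v_i+U_{i+})_i\big).
\end{aligned}\tag{3}
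$$
Their simulations use $T=100$, and their theory recommends $T$ of order $N$.

## 3 Theory

Let $\nu^{(s)}$ be the posterior (2) after multiplying $v$, $V$ and every labeled $a_r$ by $s>0$. For example, $\nu^{(2)}$ uses each labeled case and each prior count twice.

We identify $(p,M)$ with the table $X_{ij}=p_iM_{ij}$. The tables compatible with a mean prediction $q$ form the set
$$\mathcal F_q=\{X:\ X_{ij}>0,\ X_{+j}=q_j\text{ for all }i,j\}.$$
Let $\rho_s$ be the probability density on $\mathcal F_q$ defined by
$$\rho_s(X)\propto \frac{W(X)^s}{\prod_{i,j}X_{ij}},\qquad W=\prod_ip_i^{v_i}\prod_{i,j}M_{ij}^{V_{ij}}\prod_{r\in\mathcal L}\prod_j(M^\top b_r)_j^{a_{rj}} .$$
We use two assumptions.

1. (Abundant unlabeled data) The labeled set is fixed, $N\to\infty$, and $c/N\to q$ with every $q_j>0$. Either $T$ is fixed and $\kappa=2T/(T+1)$, or $T\to\infty$ and $\kappa=2$. In the second case, limiting quantities use the unrounded predictions.
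2. (Positivity) For all $i,j$, we have $\kappa v_i>1$ and $\kappa(V_{ij}+n_{ij})>1$. Here $n_{ij}$ is the sum of $a_{rj}$ over cases labeled $i$ with certainty.

Assumption 1 describes the setting $n\ll N$ for which GBQL was designed. When $T\ge2$, uniform priors satisfy Assumption 2 for every labeled set. Small values of $V_{ij}$ are allowed when the corresponding cells contain enough labeled data. No assumption is made on the quality of the classifier.

**Theorem 1 (Double counting).** *Under Assumptions 1 and 2, the stationary law of (3) converges weakly to $\rho_\kappa$. For every $s>0$, the posterior $\nu^{(s)}$ converges weakly to $\rho_s$. Thus the sampler has the same limit as $\nu^{(\kappa)}$, and for $T\ge2$ this differs from the limit $\rho_1$ of its target.*

We outline the proof. One sweep brings the table close to $\mathcal F_q$. The chain then moves along $\mathcal F_q$ like a Wright–Fisher diffusion, with the drift of an exact Gibbs sampler but $1/\kappa$ times the variance. This description breaks down when a cell has a bounded count. A digamma inequality, valid for counts of every size, shows that no stationary mass escapes to that region.

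### 3.1 Coverage of interval estimates

Suppose the cases are independent, and identically distributed within each set. Assume $E(a_r\mid b_r)=M^{0\top}b_r$ in $\mathcal L$ and $Ea_r=M^{0\top}p^0$ in $\mathcal U$. Let $p^0$ and $M^0$ have positive entries, and let $M^0$ and $E(b_rb_r^\top)$ be nonsingular. To exclude rounding bias, let $T\to\infty$ with $N$, or let the predictions already be multiples of $1/T$.

Let $I_{\mathcal L}$ be the expected Hessian of the loss of one labeled case at $M^0$, and let $\Omega_{\mathcal L}$ be the covariance of its gradient. Let $g$ be the gradient of $p_i=(M^{-\top}q)_i$ with respect to the free entries of $M$. Put
$$\omega^2=\frac{g^\top I_{\mathcal L}^{-1}g}{g^\top I_{\mathcal L}^{-1}\Omega_{\mathcal L}I_{\mathcal L}^{-1}g},$$
and assume that the denominator is positive.

**Corollary 1.** *Suppose Assumption 2 holds with probability tending to one. Let $N\to\infty$ and then $n\to\infty$. Consider equal-tailed intervals for $p_i$ of nominal level $2\Phi(z)-1$. The width of the sampler's interval, divided by that of the target's, tends in probability to $\kappa^{-1/2}$. The sampler's coverage satisfies*
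$$\lim_{n}\limsup_N\big|\,\mathrm{coverage}-\{2\Phi(z\omega/\sqrt\kappa)-1\}\big|=0 .$$

For categorical predictions $\omega=1$, and the target is asymptotically calibrated. The sampler's 95% intervals then have limiting coverage 83.6% at $T=100$, and 83.4% as $T\to\infty$. Predictions close to the vertices give nearly the same values.

Less variable predictions can conceal the error. With certain labels and Dirichlet predictions of precision 5, as in the first simulation design of Fiksel et al., we have $\omega=\sqrt6$. The intervals then remain conservative after being narrowed.

### 3.2 Regular models

We return to the general model (1). Suppose $\log f_r(i\mid\theta)$ equals $s_{ri}^\top\varphi(\theta)$ plus a term free of $\theta$, with $\varphi$ smooth. Let $S=n_*^{-1}\sum_rs_{rz_r}$. Write $\bar s(\theta)$ and $\Omega(\theta)/n_*$ for the mean and covariance of $S$ in the label step.

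3. (Regularity) We have $m\to\infty$ and $\zeta\to\zeta_0\in[0,1]$. Each empirical moment of $\max_i|s_{ri}|$ is bounded. The likelihood has a critical point $\hat\theta$ tending to an interior point $\theta^0$, with $\bar s(\hat\theta)\to s^0$ and $\Omega(\hat\theta)\to\Omega$. At $\theta^0$, let $J_c=-\nabla^2(s^{0\top}\varphi)$ and $J_m=\nabla\varphi^\top\Omega\nabla\varphi$ be the complete and missing information. The observed information $J=J_c-J_m$ is positive definite.
4. (Conjugate update) For $s$ near $s^0$, the function $s^\top\varphi$ has a unique critical point $\vartheta(s)$. If $\theta$ has density proportional to $\Pi e^{ms^\top\varphi}$, each moment of $\sqrt m\{\theta-\vartheta(s)\}$ is uniformly bounded. This vector tends in law to $N(0,J_c^{-1})$ as $m\to\infty$ and $s\to s^0$.

Assumption 4 holds for Dirichlet and normal updates with positive limiting counts. The setting therefore includes Gaussian location mixtures, and single or ensemble GBQL with $n$ proportional to $N$. Near $\hat\theta$, the target has asymptotic covariance $J^{-1}/m$.

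**Theorem 2 (Limiting covariance).** *Under Assumptions 3 and 4, start the chain within $O(m^{-1/2})$ of $\hat\theta$. Run it for $t$ sweeps, where $t\to\infty$ and $t$ is at most polynomial in $m$. With $\Lambda=J_c^{-1}J_m$,*
$$\sqrt m(\theta_t-\hat\theta)\to_d N(0,\Sigma),\qquad \Sigma=(I+\zeta_0\Lambda)(I+\Lambda)^{-1}J^{-1}.$$
*For $g\neq0$, let $\lambda=1-g^\top J_c^{-1}g/g^\top J^{-1}g$ be the fraction of missing information about $g^\top\theta$. Then*
$$\frac{1+\zeta_0\lambda}{1+\lambda}\le\frac{g^\top\Sigma g}{g^\top J^{-1}g}\le1-\frac{(1-\zeta_0)\lambda}{2}.$$

The center is correct, which agrees with the comparisons of point estimates in Fiksel et al. For $\zeta_0<1$, the variance is correct only when no information about the estimand is missing.

Between modes, the error can be exponentially large. For an example, take $n$ observations in $\{1,2\}$ and two parameter values of equal prior mass. Under $A$, the weights are equal and both components are uniform. Under $B$, component $i$ is the point mass at $i$, and the weights are unequal. Let $R$ be the likelihood ratio of $B$ to $A$.

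The chain can switch only when every $z_r=x_r$. This event has probability one from $B$ and $2^{-n}$ from $A$. Given the event, the parameter step has odds $(2^nR)^\zeta$ for $B$. The stationary odds are therefore $2^{-(1-\zeta)n}R^\zeta$, whereas the target odds are $R^\zeta$. For any fixed $\zeta\in(0,1)$, if $B$ is true and its weights are close enough to $1/2$, the target concentrates on $B$ and the sampler concentrates on $A$.

### 3.3 Overfitted mixtures

Clusters are often counted by fitting too many components and discarding those with small weight. For components with $d$ parameters and a symmetric Dirichlet$(\gamma)$ prior, Rousseau and Mengersen (2011) showed that the ordinary posterior empties redundant components when $\gamma<d/2$.

We study the basic instance of this problem. The data are $n$ independent $N(0,I_d)$ vectors, and the fitted model is
$$wN(\mu_1,I_d)+(1-w)N(\mu_2,I_d).$$
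The priors are independent, with $w\sim\mathrm{Beta}(\gamma,\gamma)$ and $\mu_i\sim N(0,I_d/\tau)$, for any $\gamma,\tau>0$. Following Miller and Dunson, we set $\zeta=m/(m+n)$, so that the effective sample size tends to $m$.

**Theorem 3 (The threshold is halved).** *Let $n\to\infty$ and then $m\to\infty$. For almost every data sequence, the following hold.*

*(i) If $\gamma<d/2$, then $\min(w,1-w)\to0$ in probability under the coarsened posterior.*

*(ii) If $\gamma\le d/4$, then $\min(w,1-w)\to0$ in probability under $\nu_{cc}$.*

*(iii) If $\gamma>d/4$, then under $\nu_{cc}$,*
$$w\to_d\mathrm{Beta}(2\gamma-d/2,\ 2\gamma-d/2).$$

For example, take $d=3$ and a uniform prior on $w$. The coarsened posterior finds one cluster. The sampler retains two, with a weight that follows the arcsine law.

The model is singular, and EM converges slowly in such models (Dwivedi et al., 2020). The proof finds a quantity that the EM step nearly conserves and follows its motion under the sampling noise. Noise in the means changes the coefficient of the drift of $w$ from $\gamma$ to $\gamma-d/4$. To control nearly empty components we use $w(1-w)\exp(-|\mu_1-\mu_2|^2/4)$, the squared Bhattacharyya overlap of the weighted components.

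## 4 Gibbs sampler without rounding or coarsening

We now use the unrounded predictions. The likelihood factor in (2) is a product of blocks $\prod_jq_j^{c_j}$ with $q=M^\top\beta$. The unlabeled set gives one block, with $\beta=p$. Each labeled case gives a block with $\beta=b_r$ and $c=a_r$. Cases with the same $b_r$ can be pooled.

For each block, put $e_j=\lceil c_j\rceil-c_j$. Draw independent gamma variables, and then conditionally independent Poisson variables:
$$\xi_j\sim\mathrm{Gamma}(\text{shape }e_j,\ \text{rate }q_j),\qquad k_j=\lceil c_j\rceil+\mathrm{Poisson}\{q_j(\xi_+-\xi_j)\}.\tag{4}$$
Here $\xi_j=0$ when $e_j=0$. The new sampler draws (4) for every block, and then performs the sweep (3) with $T=1$ and the integers $k_j$ in place of the fractional counts.

Counts of this kind are familiar from truncated data and rejection sampling (Dempster et al., 1977; Rao et al., 2016). Here they cancel the effect of rounding up.

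**Theorem 4 (Exact sampler).**

*(i) The law of $k$ in (4) has the form*
$$P_q(k)=\varpi_c(k)\prod_jq_j^{k_j-c_j},\tag{5}$$
*with $\varpi_c$ free of $q$. The new sampler has stationary law (2), and converges to it in total variation from every interior starting point.*

*(ii) In each block, $E(k_+)-c_+=\sum_je_j/q_j$. Every family of laws on nonnegative integer vectors that satisfies (5) for all interior $q$ has $E(k_+)-c_+\ge\max_je_j/q_j$.*

Thus the expected number of added counts is within a factor $C$ of the smallest possible for such an augmentation. A sweep requires $O(C^2)$ standard random variates per block, and certain labels give only $C+1$ blocks. A learning rate is included by rescaling the exponents $c$. Ensemble GBQL uses one set of blocks for each classifier.

## 5 Discussion

Conditional coarsening approximates its target well near a mode when little information is missing. Quantification with few labels and clustering with redundant components are at the opposite extreme. In the first, the sampler counts the labeled data up to twice. In the second, it can report a different number of clusters. For GBQL, the draws in (4) remove both the error and the choice of $T$.

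The results have limits. Theorem 1 concerns one classifier and gives no rate in $N$. Theorem 2 describes polynomially long runs near a mode. Theorem 3 treats two Gaussian components, a prior centered at the true mean, and an iterated limit. We expect the threshold $d(1+\zeta)/4$ for fixed $\zeta$ and more general mixtures, but have not proved it. The exact sampler uses a finite set of prediction categories and does not cover continuous kernels.

## References

Coifman, R. R. and Lafon, S. (2006). Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 5–30.

Datta, A., Fiksel, J., Amouzou, A. and Zeger, S. L. (2021). Regularized Bayesian transfer learning for population-level etiological distributions. *Biostatistics* 22, 836–857.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39, 1–38.

Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M. J., Jordan, M. I. and Yu, B. (2020). Singularity, misspecification and the convergence rate of EM. *Ann. Statist.* 48, 3161–3182.

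Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley.

Fiksel, J., Datta, A., Amouzou, A. and Zeger, S. (2022). Generalized Bayes quantification learning under dataset shift. *J. Amer. Statist. Assoc.* 117, 2163–2181. arXiv:2001.05360.

Miller, J. W. and Dunson, D. B. (2019). Robust Bayesian inference via coarsening. *J. Amer. Statist. Assoc.* 114, 1113–1125.

Nielsen, S. F. (2000). The stochastic EM algorithm: estimation and asymptotic results. *Bernoulli* 6, 457–489.

Rao, V., Lin, L. and Dunson, D. B. (2016). Data augmentation for models based on rejection sampling. *Biometrika* 103, 319–335.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B* 73, 689–710.

Sahu, S. K. and Roberts, G. O. (1999). On convergence of the EM algorithm and the Gibbs sampler. *Stat. Comput.* 9, 55–64.

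Tierney, L. (1994). Markov chains for exploring posterior distributions. *Ann. Statist.* 22, 1701–1728.

van Dyk, D. A. and Jiao, X. (2015). Metropolis–Hastings within partially collapsed Gibbs samplers. *J. Comput. Graph. Statist.* 24, 301–327.

Zanella, G. (2020). Informed proposals for local MCMC in discrete spaces. *J. Amer. Statist. Assoc.* 115, 852–865.

---

# Supplementary Material

A superscript $+$ denotes the value after one sweep. The constant $K$ may change from line to line and does not depend on $N$ or $m$.

## S1 Proofs for quantification

Let $\psi$ be the digamma function and put $t_T=(T+1)/(2T)$.

**Lemma S1.** *Suppose $TU$ is a sum of independent Bernoulli variables and $EU=y$. For $a>t_T$,*
$$E\psi(U+a)\ge\log(y+a-t_T).$$

*Proof.* Gauss's formula is
$$\psi(z)=\int_0^\infty\Big(\frac{e^{-t}}t-\frac{e^{-zt}}{1-e^{-t}}\Big)dt .$$
Put $s=T(1-e^{-t/T})$, so that $s\le t$ and $Ee^{-tU}\le e^{-ys}$. Since $T\ge1$,
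$$\frac{e^{-at}\,dt}{1-e^{-t}}=e^{-(a-t_T)t}\,\frac{T\sinh\{t/(2T)\}}{\sinh(t/2)}\,\frac{ds}s\le e^{-(a-t_T)s}\frac{ds}{s}.$$
Integrate over $t>\epsilon$ and let $\epsilon\to0$. Because $s(\epsilon)/\epsilon\to1$, we obtain
$$E\psi(U+a)\ge\int_0^\infty\{e^{-s}-e^{-(y+a-t_T)s}\}\frac{ds}s=\log(y+a-t_T).\qquad\square$$

**Lemma S2.** *For each $s>0$, $\rho_s$ is well defined, and under Assumption 1 it is the weak limit of $\nu^{(s)}$. Under Assumption 2, $\int X_{ij}^{-1}\rho_\kappa<\infty$ for all $i,j$.*

*Proof.* Write $X_{ij}=y_jr_{ij}$ with $y_j=X_{+j}$. The usual Dirichlet Jacobians give
$$\frac{dp\,dM}{\prod p_i\prod M_{ij}}=\frac{dX}{\prod X_{ij}}=\frac{dy\,dr}{\prod y_j\prod r_{ij}}.$$
The integral of $W^s$ against this measure is bounded by a finite Dirichlet integral. Under Assumption 2, so is the integral of $W^\kappa/X_{ij}$.

Let $\chi=\min_j(y_j/q_j)/\max_j(y_j/q_j)$. Replacing $y$ by $q$ changes each of $p_i$, $M_{ij}$ and $(M^\top b_r)_j$ by a factor between $\chi$ and $1/\chi$. Hence
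$$\chi^K\le W(y,r)/W(q,r)\le\chi^{-K}.$$
By Fubini's theorem, each of the two integrals over $r$ is finite for some $y$. The comparison shows that it is finite for $y=q$.

Finally, $\nu^{(s)}$ is proportional to $W^s$ times the product of the Dirichlet$(c)$ law of $y$ and $dr/\prod r_{ij}$. That Dirichlet law concentrates at $q$, and each of its negative moments is eventually bounded. Dominated convergence gives the limit. When $T\to\infty$ the same domination applies, since rounding up can only decrease $W$. $\square$

Put $q^N=c/N$ and $\bar X_{ij}=q^N_jX_{ij}/X_{+j}$, so that $E(U\mid X)=N\bar X$. Put $\alpha_{ij}=V_{ij}+L_{+ij}$. These numbers are bounded and are at least $V_{ij}+n_{ij}$. The Dirichlet means give
$$E(X^+_{ij}\mid U,L)=\frac1{N+v_+}\Big\{U_{ij}+\alpha_{ij}+(v_i-\alpha_{i+})\frac{U_{ij}+\alpha_{ij}}{U_{i+}+\alpha_{i+}}\Big\}.\tag{S1}$$
This is $U_{ij}/N+O(1/N)$, uniformly in the state.

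Given $(U,L)$, both $p_i^+-U_{i+}/N$ and $(U_{i+}M_{ij}^+-U_{ij})/N$ have $L^4$ norm $O(N^{-1/2})$. Together with the multinomial moments, this gives the uniform bound
$$E(|X^+-\bar X|^4\mid X)\le K/N^2.\tag{S2}$$

**Lemma S3.** *Under Assumptions 1 and 2, in stationarity, $X_{ij}/\bar X_{ij}\to1$ in probability and $E(\bar X_{ij}+1/N)^{-1}\le K$. Consequently, every weak limit point of $\nu_{cc}$ is carried by $\mathcal F_q$.*

*Proof.* The column sums of $\bar X$ are $q^N$, so the first claim follows from (S2) and stationarity. All logarithms below are integrable, because $\nu_{cc}$ is a finite mixture of products of Dirichlet laws.

By (S1), $E(X^+_{+j}\mid U,L)=q_j^N+O(1/N)$. Also,
$$\mathrm{Cov}(M^+_{ij},X^+_{+j}\mid U,L)=E(p_i^+\mid U,L)\,\mathrm{Var}(M^+_{ij}\mid U,L)\le K/N .$$
Use stationarity, concavity of the logarithm, and $\log x\ge1-1/x$. They give
$$
\begin{aligned}
E\log(\bar X_{ij}/X_{ij})&\ge E(1-X_{+j}/q_j^N)\ge-K/N,\\
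E\log(\bar X_{i+}/p_i)&\ge\sum_jE\{M_{ij}(1-X_{+j}/q^N_j)\}\ge-K/N .
\end{aligned}\tag{S3}
$$

Choose $\delta>0$ so that all $v_i$ and $\alpha_{ij}$ exceed $t_T+\delta$ for large $N$. By stationarity and Lemma S1,
$$E\log p_i=E\psi(U_{i+}+v_i)-\psi(N+v_+)\ge E\log(\bar X_{i+}+\delta/N)-K/N .$$
Combining this with (S3) yields $E\log\{1+\delta/(N\bar X_{i+})\}\le K/N$. Since $\log(1+x)\ge x/(1+x)$, we have $E(N\bar X_{i+}+1)^{-1}\le K/N$. The conditional variance of $U_{i+}$ is at most its conditional mean, so Chebyshev's inequality gives
$$E(U_{i+}+1)^{-1}\le K/N .$$

For a single cell, stationarity gives
$$E\log X_{ij}=E\{\psi(U_{ij}+\alpha_{ij})-\psi(U_{i+}+\alpha_{i+})+\psi(U_{i+}+v_i)\}-\psi(N+v_+).$$
The two middle terms sum to at least $-K/(U_{i+}+1)$. Lemma S1 therefore gives $E\log X_{ij}\ge E\log(\bar X_{ij}+\delta/N)-K/N$. Combining with (S3) as before proves the moment bound. $\square$

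**Proof of Theorem 1.** Lemma S2 treats $\nu^{(s)}$. Let $\mu$ be a weak limit point of $\nu_{cc}$, which exists by compactness of the simplex.

*The generator.* Take $f\in C_c^\infty(\mathcal F_q)$. Extend it to a function $F$ on positive tables that is invariant under rescaling each column. In particular, $F(X)=F(\bar X)$.

Put $\bar\alpha=E(\alpha\mid X)$. Differentiating $W$, with $p_i=X_{i+}$ and $M_{ij}=X_{ij}/X_{i+}$, gives
$$G_{ij}:=X_{ij}\frac{\partial\log W}{\partial X_{ij}}=\bar\alpha_{ij}+(v_i-\bar\alpha_{i+})M_{ij}.$$
This function is bounded. Suppose the entries of $\bar X$ are bounded away from zero and $X-\bar X\to0$. Then (S1) gives
$$N\,E(X^+-\bar X\mid X)=G-v_+\bar X+o(1).$$
Viewing tables as vectors, the parameter step contributes covariance $(\operatorname{diag}\bar X-\bar X\bar X^\top)/N+o(1/N)$. In column $j$, the label step contributes
$$(\operatorname{diag}\bar X_{*j}-\bar X_{*j}\bar X_{*j}^\top/q_j^N)/(TN).$$

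Expand $F(X^+)$ about $\bar X$. The term $v_+\bar X$ and all rank-one covariance terms vanish by the scale invariance of $F$. By (S2), the remainder is $o(1/N)$, as is the contribution of states outside a compact neighborhood of the support. Stationarity and Lemma S3 give $\int\mathcal Af\,d\mu=0$, where
$$\mathcal Af=\sum_{i,j}\Big(\frac{X_{ij}}\kappa\frac{\partial^2F}{\partial X_{ij}^2}+G_{ij}\frac{\partial F}{\partial X_{ij}}\Big).$$

Use the coordinates $(X_{ij})_{i<C}$ on $\mathcal F_q$. Let $A$ be the positive definite block diagonal matrix whose $j$th block has entries $X_{ij}1\{i=k\}-X_{ij}X_{kj}/q_j$. The chain rule gives
$$\mathcal Af=\kappa^{-1}\operatorname{tr}(A\nabla^2f)+(A\nabla\log W)\cdot\nabla f .$$
Put $Q=-\sum_{i,j}\log X_{ij}$. The $(i,j)$ coordinates of both $\operatorname{div}A$ and $-A\nabla Q$ equal $1-CX_{ij}/q_j$. Since $\rho_\kappa\propto W^\kappa e^Q$, it follows that
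$$\mathcal Af=(\kappa\rho_\kappa)^{-1}\operatorname{div}(\rho_\kappa A\nabla f).$$

*Uniqueness.* The distribution $h=\mu/\rho_\kappa$ solves $\operatorname{div}(\rho_\kappa A\nabla h)=0$. By interior elliptic regularity it is a smooth nonnegative function. Test the equation against $\chi^2/(1+h)$, with $\chi\in C_c^\infty(\mathcal F_q)$. The Cauchy–Schwarz inequality gives
$$\int\frac{\chi^2\,\nabla h^\top A\nabla h}{(1+h)^2}\,\rho_\kappa\le4\int\nabla\chi^\top A\nabla\chi\;\rho_\kappa .$$
Take $\chi=\chi_0(Q/R)$, where $\chi_0$ is a smooth cutoff equal to one near zero. We have $\nabla Q^\top A\nabla Q\le\sum X_{ij}^{-1}$, so Lemma S2 makes the right side $O(R^{-2})$. Letting $R\to\infty$ shows that $h$ is constant. Hence $\mu=\rho_\kappa$.

Finally, $W$ is not constant on $\mathcal F_q$, so $\rho_\kappa\ne\rho_1$ when $\kappa>1$. $\square$

**Proof of Corollary 1.** Almost surely, $c/N\to q=M^{0\top}p^0$. Under $\rho_s$, the variable $p_i$ has a positive density on $(0,1)$. Theorem 1 therefore gives convergence of the interval endpoints to those of $\rho_\kappa$ and $\rho_1$.

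The density $\rho_s$ is proportional to $e^{s\ell_n(M)}$ times a fixed positive, continuous, integrable function, where
$$\ell_n(M)=\sum_{r\in\mathcal L}\sum_ja_{rj}\log(M^\top b_r)_j .$$
The concave functions $\ell_n/n$ converge to a strictly concave function maximized at $M^0$. Hence the $\rho_s$-mass outside any neighborhood of $M^0$ is exponentially small.

Near $M^0$, the matrix $M$ is a smooth coordinate on $\mathcal F_q$, with $p=M^{-\top}q$. Laplace's method at the maximizer $\hat M$ shows that $\sqrt n(M-\hat M)$ has limiting law $N(0,I_{\mathcal L}^{-1}/s)$ under $\rho_s$. The score has mean zero at $M^0$, and its derivatives are bounded nearby. Its Taylor expansion gives
$$\sqrt n(\hat M-M^0)\to_dN(0,I_{\mathcal L}^{-1}\Omega_{\mathcal L}I_{\mathcal L}^{-1}).$$
The delta method proves both claims. The limit law is continuous, so the probability of a tie at an endpoint tends to zero. $\square$

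## S2 Proof for regular models

**Proof of Theorem 2.** Choose coordinates with $J_c=I$. Then $\Lambda$ is symmetric, with eigenvalues in $[0,1)$. Differentiation gives $\nabla\bar s(\theta)=\Omega(\theta)\nabla\varphi(\theta)$. The implicit function theorem gives $\nabla\vartheta(s^0)=\nabla\varphi(\theta^0)^\top$.

The EM map $\mathcal M=\vartheta\circ\bar s$ fixes $\hat\theta$. Its derivative there tends to $\Lambda$, and its second derivatives are locally bounded. It therefore contracts a fixed small ball about $\hat\theta$ by a factor $\varrho<1$. With $Y=\sqrt m(\theta-\hat\theta)$,
$$Y^+=\sqrt m\{\mathcal M(\theta)-\hat\theta\}+\sqrt m\{\vartheta(S)-\vartheta(\bar s(\theta))\}+\sqrt m\{\theta^+-\vartheta(S)\}.$$
Apply Lyapunov's central limit theorem to the second term, and Assumption 4 to the third given $S$. Uniformly for bounded $Y$, the law of $Y^+$ tends to $N(\Lambda Y,I+\zeta_0\Lambda)$.

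Kill the chain when $\theta$ leaves the ball or $S$ leaves a fixed small neighborhood of $s^0$. The ball can be chosen so that $\bar s(\theta)$ stays well inside this neighborhood. By Rosenthal's inequality, each moment of $\sqrt{n_*}\{S-\bar s(\theta)\}$ is bounded. Hence the killed chain, set to zero after killing, satisfies
$$\|Y_{t+1}\|_{L^k}\le\varrho\|Y_t\|_{L^k}+K_k$$
for every $k$. The same bounds and Markov's inequality show that the killing probability is $O(m^{-k/2})$ per sweep. Killing is therefore negligible over polynomially many sweeps.

Fix $j$ and apply the one-step limit $j$ times, starting from time $t-j$. Every subsequential limit of $Y_t$ is the law of $\Lambda^jY_*$ plus an independent centered normal vector with covariance $\sum_{l<j}\Lambda^{2l}(I+\zeta_0\Lambda)$. Here $E|Y_*|^2$ is bounded independently of $j$. Letting $j\to\infty$ gives the covariance $(I+\zeta_0\Lambda)(I-\Lambda^2)^{-1}$. This equals $\Sigma$, because $J=I-\Lambda$.

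In an eigenbasis of $\Lambda$, the variance ratio is an average of $(1+\zeta_0\lambda_k)/(1+\lambda_k)$ with weights proportional to $g_k^2/(1-\lambda_k)$. Under these weights the mean eigenvalue is $\lambda$. The function being averaged is convex on $[0,1]$, so Jensen's inequality and the chord bound give the two inequalities. $\square$

## S3 Proofs for overfitted mixtures

We first study the population chain, in which sample averages are replaced by expectations over $X\sim N(0,I_d)$. Let $r(x)$ be the probability of label 1 under the current parameter, and let $h(u)=u(1-u)$. Define
$$u=Er(X),\qquad D=\frac{E\{r(X)X\}}{h(u)},\qquad y=h(u)|D|^2,\qquad H=mh(u).$$
The parameter step uses the counts $mu$ and $m(1-u)$, and the sums $HD$ and $-HD$. We follow the chain $(u,D)$.

Put $\tilde u=(mu+\tau)/(m+2\tau)$. For the newly drawn parameter, write $\Delta=\mu_1-\mu_2$ and $\tilde\mu=\tilde u\mu_1+(1-\tilde u)\mu_2$. Given $(u,D)$, the following are independent:
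$$w\sim\mathrm{Beta}(\gamma+mu,\gamma+m(1-u)),\quad\Delta\sim N(H\sigma^2D,\sigma^2I),\quad\tilde\mu\sim N\Big(0,\frac{I}{m+2\tau}\Big).$$
Here $\sigma^{-2}=H+\tau_u$, with $\tau_u=\tau(m+\tau-2H)/(m+2\tau)\in[\tau/2,\tau]$. Put $B=H\sigma^2|D|$ and $t=|\Delta|^2$. Write $E_*$ for expectation given $(u,D)$. Then
$$mE_*h(w)=H+\gamma-(4\gamma+1)h(u)+O(1/m),\qquad E_*t=B^2+d\sigma^2.\tag{S4}$$
The next label step uses
$$\operatorname{logit}r(x)=\operatorname{logit}w-(\tfrac12-w)t+\Delta\cdot x+\eta,\qquad\eta=-\Delta\cdot\tilde\mu-(w-\tilde u)t.\tag{S5}$$
It produces $(u^+,D^+)$, and we put $t^+=|D^+|^2$.

**Lemma S4 (Label step).** *Regard $w,t,\eta$ as free variables in (S5), and write $h=h(w)$.*

*(i) We have $y^+<1$, $t^+\le t$, and $|u^+-w|\le|\eta|+hte^{|\eta|}$. For integers $k\ge1$,*
$$h(u^+)(t^+)^k\le(1-y^+)\,ht^ke^{(1-2w)\eta}.$$

*(ii) The functions $u^+$, $t^+$ and $h(u^+)/h$ extend smoothly to $[0,1]\times[0,\infty)\times\mathbb R$, and the last is positive. At $\eta=0$, as $t\to0$,*
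$$u^+=w-\tfrac12h^2h't^2+O(t^3),\qquad t^+=t-2ht^2+O(t^3).$$

*(iii) At $\eta=0$, for $t$ in any fixed bounded interval,*
$$h(u^+)e^{-t^+/4}-he^{-t/4}\ge2h^3t^2-K(ht)^3 .$$

*Proof.* Put $A=Eh(r(X))>0$. Gaussian integration by parts gives $D^+=\Delta A/h(u^+)$. Bessel's inequality gives
$$h(u^+)-A=\mathrm{Var}\,r(X)\ge|E\{r(X)X\}|^2=h(u^+)y^+ .$$
Hence $y^+<1$ and $|D^+|\le(1-y^+)|\Delta|$.

The function $\log h(r)$ is concave in $\operatorname{logit}r$, with slope $1-2w$ at $r=w$. Bounding it by this tangent and using (S5) gives $A\le he^{(1-2w)\eta}$. Since $h(u^+)(t^+)^k=A|\Delta||D^+|^{2k-1}$, the displayed bound in (i) follows.

For smooth $\phi$, the heat equation gives
$$\partial_tE\phi(r)=E\{\tfrac12h(r)^2\phi''(r)+h(r)(w-r)\phi'(r)\}.\tag{S6}$$
In particular $|\partial_tu^+|\le A$. At $t=0$ we have $|u^+-w|\le|\eta|$, which completes (i).

Let $R=\exp\{\eta-(\frac12-w)t+\sqrt tZ\}$, with $Z$ standard normal, and put $R_w=1-w+wR$. Then
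$$\frac{u^+}w=E\frac R{R_w},\qquad\frac{1-u^+}{1-w}=E\frac1{R_w},\qquad\frac Ah=E\frac R{R_w^2}.\tag{S7}$$
These expectations are positive. They are smooth because all derivatives of the integrands in $w$ and $\log R$ are bounded by constants times powers of $R+R^{-1}$.

At $\eta=0$, applying (S6) twice gives the expansion of $u^+$. Applying it once gives $A=h-h^2t+O(t^2)$. Since $t^+=t\{A/h(u^+)\}^2$, this proves (ii).

For (iii), expand (S7) at $w=0$, with $\eta=0$:
$$h(u^+)/h=1-w(e^t-1-t)+O(w^2),\qquad t^+=t-2wt(e^t-1)+O(w^2).$$
By this expansion and the symmetry $w\leftrightarrow1-w$, the left side of (iii) is $h^2G_1(w,t)$ with $G_1$ smooth. Its endpoint values are
$$G_1(0,t)=G_1(1,t)=e^{-t/4}\sum_{k\ge3}\Big(\frac k2-1\Big)\frac{t^k}{k!}\ge0 .$$
By (ii) and the identity $1-h'^2=4h$, we have $G_1=2ht^2+t^3G_2$ with $G_2$ smooth. The function $G_2$ is nonnegative at $w=0$ and $w=1$. Hence $G_2\ge-Kh$ for bounded $t$. $\square$

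Below, $\tilde O$ denotes a bound up to a constant times a power of $\log m$, uniformly in the state.

**Lemma S5 (Parameter step).** *We have $|D|^2\le8\log\{1/h(u)\}$ and $B=\tilde O(1)$. There is an event $\mathcal G$, of conditional probability $1-O(m^{-10})$, on which*
$$t=\tilde O(1),\qquad h(w)t=\tilde O(y+1/m),\qquad|w-u|+|\eta|=\tilde O(m^{-1/2}).$$
*Suppose $G(w,\Delta,\eta)$ and its derivatives of order at most two in $(w,\eta)$ are $\tilde O(1)$, for $|\eta|\le1$ and the values of $(w,\Delta)$ allowed by $\mathcal G$. Then*
$$E_*[h(w)\{G(w,\Delta,\eta)-G(w,\Delta,0)\};\mathcal G]=\tilde O\{(y+1/m)/m\}.\tag{S8}$$

*Proof.* For a unit vector $\ell$ and $s>0$, Jensen's inequality under the density $r/u$ gives
$$\exp\{sE(r\,\ell\cdot X)/u\}\le e^{s^2/2}/u .$$
Optimizing gives $|E(rX)|\le u\sqrt{2\log(1/u)}$. Apply this to whichever of $r$ and $1-r$ has the smaller mean, to obtain the bound on $D$. The bound on $B$ follows from $H\sigma^2\le\min(1,2H/\tau)$.

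Put $\bar h=h(u)+1/m$. It is comparable to $1/(m\sigma^2)$, and $\bar hB^2\le Ky$. Let $\mathcal G$ be the event
$$|\Delta-H\sigma^2D|\le\sigma\log m,\qquad|\tilde\mu|\le m^{-1/2}\log m,\qquad|w-u|\le(\bar h/m)^{1/2}\log^2m .$$
Gaussian tail bounds and the gamma representation of $w$ give its probability. On $\mathcal G$ we have $h(w)=\tilde O(\bar h)$, $\bar ht=\tilde O(y+1/m)$, $t=\tilde O(1)$ and $\eta^2=\tilde O(t/m)$. These imply the stated bounds.

For (S8), expand in $\eta$. The quadratic remainder is $\tilde O(\bar ht/m)$. In the linear term, the part containing $\Delta\cdot\tilde\mu$ has mean zero by independence and symmetry.

The remaining part is $-(w-\tilde u)t\,k(w,\Delta)$, where $k=h(w)\partial_\eta G(w,\Delta,0)$. We have $k(u,\Delta)=\tilde O(\bar h)$ and $k(w,\Delta)-k(u,\Delta)=\tilde O(|w-u|)$. Given $\Delta$ and $\mathcal G$, the variable $w-\tilde u$ has mean $O(1/m)$ and is $\tilde O\{(\bar h/m)^{1/2}\}$. This part therefore also contributes $\tilde O(\bar ht/m)$. $\square$

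**Lemma S6 (Stationary moments).** *In stationarity, $Ey^3=\tilde O(m^{-3/2})$, and the laws of $B$ are tight as $m\to\infty$.*

*Proof.* Lemma S4(i) with $k=1$ gives
$$(y^+)^2+2(y^+)^3\le h(w)^2t^2e^{2(1-2w)\eta}.$$
We have $E_*h(w)^2=h(u)^2+O(\bar h/m)$ and $E_*t^2=B^4+O(B^2\sigma^2+\sigma^4)$. Their product is at most $y^2+\tilde O\{(y+1/m)/m\}$.

Use (S8) on $\mathcal G$, and $y^+<1$ off $\mathcal G$. Stationarity gives $Ey^3\le\tilde O\{(Ey+1/m)/m\}$. Since $Ey\le(Ey^3)^{1/3}$, the first claim follows.

Now fix an integer $k$ with $k\tau>\gamma+1$. The function $h(u)|D|^{2k}$ is bounded. Stationarity, Lemma S4(i) and (S8) give
$$E(H|D|^{2k})\le mE\{h(w)t^k\}+o(1).$$
On the left,
$$H|D|^{2k}=H(1+\tau_u/H)^{2k}B^{2k}\ge(H+k\tau)B^{2k}.$$
On the right, (S4) and the Gaussian moments give
$$mE_*\{h(w)t^k\}\le(H+\gamma+1)\{B^{2k}+K\sigma^2(1+B^{2k-2})\}.$$
The product $(H+\gamma+1)\sigma^2$ is bounded. Hence $(k\tau-\gamma-1)EB^{2k}\le K(1+EB^{2k-2})$, and $EB^{2k}$ is bounded. $\square$

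**Proof of Theorem 3.**

*Step 1: the limit $n\to\infty$.* Fix $m$. Almost surely, the weighted counts and sums have conditional means that converge to their population values, locally uniformly in the parameter. Their variances in the label step are $O(\zeta^2n)\to0$.

These statistics are also bounded in $n$, so the stationary laws are tight in the interior of the parameter space. Every limit point is invariant for the population chain. That chain has a positive transition density, and so has only one invariant law.

The likelihood is bounded. By dominated convergence, the coarsened posterior tends to the law proportional to $\Pi(\theta)e^{-m\mathcal K(\theta)}$, where $\mathcal K(\theta)=\mathrm{KL}\{N(0,I)\,\|\,f_\theta\}$ and $f_\theta$ is the fitted mixture.

*Step 2: part (i).* Let $w\in[\delta,1-\delta]$ and $\bar\mu=w\mu_1+(1-w)\mu_2$. Compare the moduli of the characteristic functions of $f_\theta$ and $N(0,I)$ at $\Delta/\{|\Delta|\max(1,|\Delta|)\}$. This bounds their total variation distance below by a constant times $\min(1,|\Delta|^2)$.

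By Taylor's theorem, $f_\theta$ is within $K|\Delta|^2$ of $N(\bar\mu,I)$ in total variation. The triangle inequality and Pinsker's inequality now give
$$\mathcal K\ge K^{-1}\min(1,|\bar\mu|^2+|\Delta|^4).$$
The unnormalized mass of $\{\delta\le w\le1-\delta\}$ is therefore $O(m^{-d/2-d/4})$.

On the set $\{w\le m^{-1/2},\ |\mu_1|\le1,\ |\mu_2|\le m^{-1/2}\}$, the chi-squared bound gives $\mathcal K\le K/m$. The normalizing constant is thus at least of order $m^{-d/2-\gamma/2}$. This proves (i).

*Step 3: the interior of $(0,1)$.* Let $\mu$ be a limit point of the stationary laws of $u$. By Lemma S5, it is also the corresponding limit for $w$. It is symmetric about $1/2$, because the stationary law is unique.

Call a state *typical* if $y\le m^{-1/10}$. By Lemma S6, the other states have probability $o(1/m)$. They can be ignored when computing the mean drift of a bounded function to order $1/m$.

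Let $\mathcal R$ denote any remainder bounded by $o(1)+\tilde O(my^3+y)$. Lemma S6 gives $E|\mathcal R|\to0$.

Take $\phi,\chi\in C_c^\infty(0,1)$ and put $F=\phi(u)+\chi(u)|D|^2$. This function is bounded, by Lemma S5. From a typical state, on $\mathcal G$, the numbers $u,w,u^+$ differ by $o(1)$. Only states with $u$ in a compact neighborhood of the supports therefore contribute.

For those states, use (S8) to set $\eta=0$. Then apply Lemma S4(ii) and the beta and Gaussian moments. We obtain
$$mE_*(F^+-F)=\Big(\gamma h'\phi'+\frac{h\phi''}2+\frac{d\chi}h\Big)(u)-mE_*\Big[t^2\Big(\frac{h^2h'\phi'}2+2h\chi\Big)(w);\mathcal G\Big]+\mathcal R.\tag{S9}$$

Choose $\chi=-hh'\phi'/4$, which cancels the second term. Put $\gamma_0=\gamma-d/4$. Stationarity gives
$$\int(\gamma_0h'\phi'+h\phi''/2)\,d\mu=0 .$$
Thus $\mu$ has a smooth density $\varrho$ on $(0,1)$, and $(h\varrho)'/2-\gamma_0h'\varrho$ is constant. Symmetry forces that constant to be zero. Hence
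$$\varrho=c_0h^{2\gamma_0-1}\quad\text{for some }c_0\ge0.\tag{S10}$$
If $\gamma_0\le0$, integrability forces $c_0=0$. This proves (ii).

*Step 4: the endpoints.* Suppose $\gamma_0>0$. It remains to prove that $\mu\{0,1\}=0$.

Put $K_0=\max\{\tau,d\gamma/(2\gamma_0)\}$. Fix $R\ge1$ and $0<\epsilon<e^{-R^2}/2$. Define
$$f=h(u)(e^{-|D|^2/4}-\epsilon)_+,\qquad F=(f-K_0/m)_++\chi(u)|D|^2,$$
where $(x)_+=\max(x,0)$. Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le(1-2\epsilon)h^2$, and with equality in the upper bound on $[\epsilon,1-\epsilon]$. We bound the drift of $F$ from typical states, in two cases.

First suppose $f>K_0/m$. Then $H>K_0$, and the drift of $(f-K_0/m)_+$ is at least that of $f$. Since $t^+\le t$,
$$f^+\ge h(u^+)e^{-t^+/4}(1-\epsilon e^{t/4})_+ .$$
The right side vanishes for $t>4\log(1/\epsilon)$. Lemma S4(ii) therefore allows us to apply (S8). Lemma S4(iii) then gives
$$mE_*f^+\ge mE_*h(w)\,(E_*e^{-t/4}-\epsilon)+2mE_*[h(w)^3t^2(1-\epsilon e^{t/4})_+;\mathcal G]+\mathcal R .$$

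Add (S9) with $\phi=0$. When $\chi(w)\ne0$ we have $t=o(1)$ on $\mathcal G$. The second term above therefore dominates the negative term in (S9). Also, $d\chi/h=dh-O(\epsilon)$.

By Jensen's inequality, $E_*e^{-t/4}\ge e^{-|D|^2/4}\{1-d/(4H)\}$. Using (S4), we conclude that
$$mE_*(F^+-F)\ge e^{-|D|^2/4}\Big\{\gamma_0-(4\gamma+1)h(u)-\frac{d\gamma}{4H}\Big\}+dh(u)-O(\epsilon)+\mathcal R.\tag{S11}$$
The constant in $O(\epsilon)$ depends only on $d$ and $\gamma$.

Next suppose $f\le K_0/m$. For typical states and large $m$, this implies $\chi(u)=0$. Thus $F=0$, and its drift is nonnegative.

Suppose in addition that $B\le R$. Either $H<\tau$, or $|D|\le2R$ and $mf\ge He^{-R^2}/2$. In both cases $H\le2K_0e^{R^2}$. The variable $mh(w)$ is then asymptotically gamma distributed, with shape in a compact subset of $(0,\infty)$. For any fixed $K_1$, the event
$$\mathcal G\cap\{|\Delta|\le2R,\ mh(w)\ge K_1\}$$
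therefore has probability bounded away from zero.

On this event, Lemma S4(i) and (ii) bound $f^+/h(w)$ below by a positive constant depending only on $R$. Taking $K_1$ large gives $F^+\ge1/m$. Hence $mE_*(F^+-F)\ge c_R>0$, with $c_R$ independent of $\epsilon$.

We now combine the cases. Take $\delta>0$ with $(4\gamma+1)\delta\le\gamma_0/4$.

For typical states with $u\in[\delta,1-\delta]$, the first case applies, with $D\to0$ and $H\to\infty$. The bound (S11) becomes
$$\gamma_0-(4\gamma_0+1)h(u)-O(\epsilon)+\mathcal R .$$

For $u\notin[\delta,1-\delta]$, the braces in (S11) are at least $\gamma_0/4$ in the first case, and $B\le R$ then implies $|D|\le2R$. After decreasing $c_R$, both cases give the lower bound $c_R1\{B\le R\}-O(\epsilon)+\mathcal R$.

The stationary mean drift is zero. Passing to the limit yields
$$0\ge\int_{[\delta,1-\delta]}\{\gamma_0-(4\gamma_0+1)h\}\,d\mu+c_R\Big(\mu\{0,1\}-\limsup_mP(B>R)\Big)-O(\epsilon).$$
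Let $\epsilon\to0$ and $\delta\to0$. By (S10) the integral tends to zero, because $h$ has mean $\gamma_0/(4\gamma_0+1)$ under $\mathrm{Beta}(2\gamma_0,2\gamma_0)$. Therefore
$$\mu\{0,1\}\le\limsup_mP(B>R).$$
By Lemma S6, the right side tends to zero as $R\to\infty$. Equation (S10) now gives $\mu=\mathrm{Beta}(2\gamma_0,2\gamma_0)$, which proves (iii). $\square$

## S4 Proof for the exact sampler

**Proof of Theorem 4.** Multiply the gamma densities and Poisson probabilities in (4). Their exponential factors combine to
$$\exp\Big\{-\sum_jq_j\xi_j-\sum_jq_j(\xi_+-\xi_j)\Big\}=e^{-\xi_+},$$
which is free of $q$. The remaining power of $q_j$ is $e_j+k_j-\lceil c_j\rceil=k_j-c_j$. Integrating out $\xi$ proves (5).

Multiply (2) by (5) for every block, and then by the multinomial probabilities of the class allocations $Z_{ij}$. As a function of $(p,M)$, each block becomes proportional to $\prod_{i,j}(\beta_iM_{ij})^{Z_{ij}}$. The conditional law of $(p,M)$ given all the counts is therefore the product of Dirichlet laws in (3).

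The algorithm is thus a two-block Gibbs sampler for a joint law with marginal (2). Its transition density is strictly positive on the interior. A kernel with a strictly positive density relative to an invariant probability converges to that probability in total variation from every state (Tierney, 1994). This proves (i).

From (4),
$$Ek_j=c_j+q_j\sum_le_l/q_l ,$$
which gives the equality in (ii).

Now take any family satisfying (5). If $\varpi_c(k)>0$ and $k_j<c_j$, then $P_q(k)$ is unbounded as $q_j\to0$, which is impossible. Hence $k_j\ge\lceil c_j\rceil$ almost surely, and $\delta_j:=E_qk_j-c_j\ge e_j$.

We may assume that these means are finite. For any other interior probability vector $\tilde q$, Jensen's inequality gives
$$1=E_q\prod_j(\tilde q_j/q_j)^{k_j-c_j}\ge\exp\sum_j\delta_j\log(\tilde q_j/q_j).$$
Thus $q$ maximizes $\sum_j\delta_j\log\tilde q_j$, which forces $\delta_j=\delta_+q_j$. It follows that $\delta_+\ge e_j/q_j$ for every $j$. $\square$
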